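\documentclass[letterpaper, 10pt, conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem*{remark}{Remark}

\newcommand{\norm}[1]{\lVert #1\rVert}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calH}{\mathcal{H}}
\newcommand{\calJ}{\mathcal{J}}
\newcommand{\calP}{\mathcal{P}}
\newcommand{\calX}{\mathcal{X}}
\newcommand{\calZ}{\mathcal{Z}}

\title{\LARGE \bf What Mode Re-Planning Is Worth: A Sharp Latency Law for Layered Control of Discrete Time Hybrid Systems with Convex Domains}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
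In layered Model Predictive Control (MPC) of hybrid systems, a slow layer re-plans the mode sequence while a fast layer chooses the continuous input. We determine how much robustness the re-planning can add. We consider discrete time systems that must reach a terminal set, with compact convex constraints in each mode and disturbances that fill a norm ball. Let $D$ be the largest diameter of a domain, and let $\nu$ measure how far the modes are from affine. If a controller whose mode decisions take $T\ge2$ steps to come into effect tolerates disturbances of size $\eta$, then one mode sequence, never re-planned, tolerates $\eta-\nu-D/T$. This holds in every dimension and for every horizon, and neither coefficient can be lowered. For nonnegative convex costs, the worst case cost is also preserved within a factor $1+\gamma$ if $D/T$ is multiplied by $(1+\gamma)\ln(1+1/\gamma)$. For affine modes with polytopic constraints and box disturbances, the law also locates a computational threshold. Fix a bound $\rho\ge2$ on $D/\varepsilon$. The task is to match, up to a loss $\varepsilon$ in disturbance size, any latency $T$ controller that keeps an affine disturbance feedback MPC feasible. This takes polynomial time if $T\ge\rho$. If $1\le T\le\rho-7\sqrt\rho$, it is EXPTIME-hard and so has no polynomial time solution.
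\end{abstract}

\section{Introduction}
A robot that makes and breaks contact must decide both which contacts to use and which forces to apply. The first decision is combinatorial and takes much longer to compute. Olkin and Ames \cite{olkin} therefore split the controller into a slow hybrid MPC, which selects the modes, and a fast fixed mode MPC. They prove robust stability assuming that the fixed mode problem stays feasible, and they argue that the purpose of re-solving the hybrid problem is to restore feasibility when it is lost. They leave open when this happens and how the two layers interact. This paper studies the design question behind both problems. If the hybrid layer needs $T$ steps to answer, what is gained by asking it more than once?

Recent work on hybrid MPC gives stability conditions \cite{sanfelice} and real time algorithms \cite{nurkanovic}. The theory of layered architectures includes exact limits due to delay in simple linear models \cite{matni}. We know of no earlier bound on the advantage of delayed mode re-planning over a fixed mode sequence. Finite games do not suggest a useful one, since there the delay that can matter is exponential in the size of the automaton \cite{klein}. Control of hybrid systems is known to be NP-hard or undecidable \cite{blondel}, and EXPTIME-complete for rectangular automata \cite{henzinger}. Those results concern exact decision problems. They do not say what happens at a fixed relative tolerance, or how the difficulty depends on latency.

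To remove re-planning, we write the state as an average of simulated copies of the re-planning controller, and we discard each copy before its modes can differ from the plan. Averaging staggered finite horizon solutions is the idea of averaging fixed horizon control \cite{lin}, and superposing partial trajectories is used in parameterized tube MPC \cite{rakovic}. Rungger and Tabuada \cite{rungger} use a surplus of disturbance to absorb a mismatch between sets. Graphs of finite words are familiar from $l$-complete abstractions \cite{moor}. We use all of these ideas.

The paper makes three contributions, all for discrete time systems with convex constraints in each mode and disturbances in a norm ball. (a) Re-planning with latency $T$ adds at most $\nu+D/T$ to the tolerable disturbance, and a similar bound holds when a convex cost must be nearly preserved (Theorem \ref{thm:law}). No controllability is assumed. A version in terms of tubes applies to smooth nonlinear modes (Corollary \ref{cor:tube}). (b) Both terms of the bound are sharp, already in the plane (Proposition \ref{prop:sharp}). (c) For affine polytopic systems with box disturbances, and with affine disturbance feedback as the test of feasibility, the latency $D/\varepsilon$ is critical. Above it, one polynomial time search recovers the robustness of re-planning up to $\varepsilon$ (Theorem \ref{thm:easy}). Slightly below it, no polynomial time controller does so on all systems, and this needs no complexity conjecture (Theorem \ref{thm:hard}).

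\section{Preliminaries}
\subsection{Dynamical Systems}
Fix any norm $\norm{\cdot}$ on $\bbR^n$.

\begin{definition}[Hybrid System]
A hybrid system $\calH$ consists of the following.
\begin{enumerate}
\item A directed graph $\Gamma$ on a finite set $\calJ$ of modes, with a terminal mode $F$ that has no outgoing edge.
\item A set $\calJ_0\subset\calJ\setminus\{F\}$ of initial modes and an initial state $x_0\in\bbR^n$.
\item A domain $\calX_q\subset\bbR^n$ for each mode. The terminal set is $\calE:=\calX_F$.
\item For each $q\ne F$, a constraint set $\calZ_q\subset\calX_q\times\bbR^m$, continuous dynamics $f_q:\calZ_q\to\bbR^n$, and a continuous stage cost $L_q:\calZ_q\to[0,\infty)$.
\end{enumerate}
\end{definition}

The system evolves by
\begin{equation}\label{eq:sys}
x_{t+1}=f_{q_t}(x_t,u_t)+w_t,\qquad (x_t,u_t)\in\calZ_{q_t}.
\end{equation}
At \emph{level} $\eta\ge0$, the disturbance is any sequence with $\norm{w_t}\le\eta$. Statements about a negative level are void. A \emph{plan} is a finite walk $\sigma=q_0\dots q_N$ in $\Gamma$ with $q_0\in\calJ_0$ and $q_N=F$.

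\begin{assumption}[Convex Domains]
The sets $\calX_q$ and $\calZ_q$ are nonempty, compact and convex, and each $L_q$ is convex.
\end{assumption}

This assumption is in force throughout. Two numbers describe the system. The first is $D:=\max_q\operatorname{diam}\calX_q$. The second is the \emph{nonlinearity}
\[
\nu:=\sup\Big\lVert f_q\Big(\sum_i\theta_i\zeta_i\Big)-\sum_i\theta_if_q(\zeta_i)\Big\rVert ,
\]
taken over all $q\neq F$ and all finite convex combinations of points $\zeta_i\in\calZ_q$. If every $f_q$ is affine then $\nu=0$, however much the modes differ from one another.

\begin{remark}
A step of \eqref{eq:sys} may be a sampled flow, a reset, or a whole phase between two contacts. As in \cite{olkin}, $u_t$ may parameterize a low level controller whose tracking error is $w_t$. A guard is modeled by the domain of a reset mode, for example a slab behind the contact surface. A nonconvex domain has to be covered by convex pieces, each of which is a mode.
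\end{remark}

\subsection{Controllers and Latency}
\begin{definition}[Latency]
A controller has \emph{latency} $T$ if it announces $q_0,\dots,q_T$ at time $0$ and $q_{t+T}$ at each time $t\ge1$, until it has announced $F$. The announcement and the input $u_t$ are arbitrary functions of $x_0,\dots,x_t$. A \emph{fixed plan controller} announces its whole plan at time $0$.
\end{definition}

Only the modes are delayed. In both cases the continuous input reacts to the current state.

\begin{definition}[Stabilization]
A controller \emph{stabilizes} $\calH$ at level $\eta$ if, for every disturbance at that level, its modes form a plan $q_0\dots q_N$, the constraints in \eqref{eq:sys} hold for $t<N$, and $x_N\in\calE$. Its \emph{worst case cost} is the supremum of $\sum_{t<N}L_{q_t}(x_t,u_t)$ over these runs.
\end{definition}

The length $N$ may depend on the disturbance. We think of $\calE$ as a region in which a single domain controller takes over, as in \cite[Thm.~2]{olkin}, and we only study how it is reached.

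\begin{definition}[Windows and Policies]
The \emph{windows} of length $k$ of a plan are the walks $\sigma_i^k:=q_i\dots q_{\min(i+k,N)}$. A \emph{policy} for a walk $q_0\dots q_\ell$ is a list of maps $u_j(w_0,\dots,w_{j-1})$, $0\le j<\ell$. It is \emph{feasible from $a$ at level $\eta$} if every trajectory from $a$ at that level satisfies $(x_j,u_j)\in\calZ_{q_j}$ for $j<\ell$ and $x_\ell\in\calX_{q_\ell}$. It is \emph{affine} if all of its maps are affine.
\end{definition}

\subsection{Computation}
We call $\calH$ \emph{affine} if the norm is the maximum norm, each $f_q$ is affine, the sets $\calX_q$ and $\calZ_q$ are polytopes given by inequalities, and all data are rational. Costs play no role in the computational results.

For an affine system, a feasible affine policy for a given walk, from a given or a free initial state, is found by a linear program of polynomial size \cite{goulart}. Indeed, each constraint takes the form $\alpha+\sum_jg_j^\top w_j\le0$, with $\alpha$ and $g_j$ affine in the unknowns. It holds for all disturbances exactly when $\alpha+\eta\sum_j\norm{g_j}_1\le0$.

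\begin{definition}[Certified Controller]
A latency $T$ controller that stabilizes at level $\eta$ is \emph{certified} if, at every time $t$ of every run, the announced window $\sigma_t^T$ has an affine policy that is feasible from $x_t$ at level $\eta$.
\end{definition}

This says that the usual robust fixed mode MPC stays feasible on the announced modes. It plays the part of \cite[Assumption~8]{olkin}. The controller itself may be nonlinear and may use unlimited computation.

\begin{definition}[Solver]\label{def:solver}
Fix $\rho\ge2$ and an integer $T\ge1$. The class $\calP(\rho,T)$ contains all triples $(\calH,\eta,\varepsilon)$ such that $\calH$ is affine, $0<\varepsilon\le\eta$ are rational, $D\le\rho\varepsilon$, and some certified latency $T$ controller stabilizes $\calH$ at level $\eta$.

A \emph{solver} is a deterministic algorithm that computes $(q_t,u_t)$ from such a triple and $x_0,\dots,x_t$, and that stabilizes $\calH$ against all rational disturbances at level $\eta-\varepsilon$. It is \emph{polynomial} if each step takes time polynomial in the length of its input.
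\end{definition}

The dimensions $n,m$ and the number of modes are unrestricted in $\calP(\rho,T)$. No latency is imposed on a solver.

We use three standard facts. Every language in EXPTIME is accepted by an alternating Turing machine in polynomial space \cite{chandra}. The class P is strictly smaller than EXPTIME \cite{hartmanis}. Finally, given a Boolean circuit, one can build in polynomial time a formula in conjunctive normal form (CNF), with one extra variable per gate, such that an input is accepted exactly when it extends to a satisfying assignment \cite{tseitin}.

\section{Control Architecture and Properties}
The architecture has two parameters, an integer $k\ge2$ and a number $\beta\in(0,1]$. They define the weights
\[
p_j:=\frac{\beta^j}{1+\beta+\dots+\beta^{k-1}}\quad(0\le j<k),\qquad p_k:=0 .
\]
These are non-increasing, sum to one, and satisfy $p_0<1$.

\textbf{Hybrid layer}. This layer runs once. It returns a plan $\sigma=q_0\dots q_N$. For each $i<N$ it also returns a state $a_i$ and a policy $\pi_i$ for the window $\sigma_i^k$ that is feasible from $a_i$ at level $\eta$. We require $a_0=x_0$. The other states $a_i$ need not lie on a common trajectory.

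\textbf{Fixed mode layer}. This layer simulates $k$ copies of the system, of ages $j=0,\dots,k-1$. At time $t$, the copy of age $j$ has state $x_t^j$ and is executing $\pi_i$ from $a_i$, where $i=\max(t-j,0)$. At time $0$ all copies are at $x_0$. The copies propose inputs $u_t^j$, and the layer applies
\begin{equation}\label{eq:input}
u_t=\sum_{j<k}p_ju_t^j .
\end{equation}
Let $\hat x_t^j:=f_{q_t}(x_t^j,u_t^j)$. After measuring $x_{t+1}$, the layer forms $d_t:=x_{t+1}-\sum_{j<k}p_j\hat x_t^j$. If $t+1<N$, it computes the \emph{virtual disturbance}
\begin{equation}\label{eq:virtual}
v_t:=\frac{d_t+\sum_{j<k}(p_j-p_{j+1})(\hat x_t^j-a_{t+1})}{1-p_0}.
\end{equation}
It discards the oldest copy, feeds $v_t$ to the others as their disturbance, and starts a new copy:
\begin{equation}\label{eq:update}
x_{t+1}^0=a_{t+1},\qquad x_{t+1}^{j+1}=\hat x_t^j+v_t\quad(j\le k-2).
\end{equation}

\subsection{Stability}
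We first show that this architecture cannot become infeasible.

\begin{lemma}[Recursive Feasibility]\label{lem:avg}
Given such an output of the hybrid layer, the controller \eqref{eq:input}--\eqref{eq:update} is well defined and stabilizes $\calH$ at level $\eta-\nu-p_0D$. Suppose also that every trajectory of $\pi_i$ from $a_i$ at level $\eta$ has stage costs $\ell_0,\ell_1,\dots$ with $\sum_j\beta^j\ell_j\le V_i$. Then the worst case cost of the controller is at most
\begin{equation}\label{eq:cost}
V_0+p_0\sum_{i=1}^{N-1}V_i .
\end{equation}
\end{lemma}

\begin{proof}
We show by induction on $t<N$ that $\norm{v_i}\le\eta$ for all $i<t$ and that
\begin{equation}\label{eq:inv}
x_t=\sum_{j<k}p_jx_t^j .
\end{equation}
Both statements hold at $t=0$. Assume that they hold at $t$.

\textit{Constraints}. Each copy has run for at most $k-1$ steps, under disturbances at level $\eta$. Its policy therefore gives an input with $(x_t^j,u_t^j)\in\calZ_{q_t}$ and
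\begin{equation}\label{eq:ball}
\hat x_t^j+v\in\calX_{q_{t+1}}\quad\text{whenever }\norm{v}\le\eta .
\end{equation}
By \eqref{eq:input}, \eqref{eq:inv} and convexity, $(x_t,u_t)\in\calZ_{q_t}$. The definition of $\nu$ gives
\[
\norm{d_t}\le\nu+\norm{w_t}\le\eta-p_0D .
\]
If $t+1=N$, then $x_N=\sum_jp_j(\hat x_t^j+d_t)$ lies in $\calE$ by \eqref{eq:ball} and convexity.

\textit{Induction step}. Let $t+1<N$. The set $\calX_{q_{t+1}}$ contains $a_{t+1}$ and the ball in \eqref{eq:ball}. The point of that ball farthest from $a_{t+1}$ is at distance $\norm{\hat x_t^j-a_{t+1}}+\eta$. Hence $\norm{\hat x_t^j-a_{t+1}}\le D-\eta$. The numbers $p_j-p_{j+1}$ are nonnegative and sum to $p_0$, so
\[
(1-p_0)\norm{v_t}\le\eta-p_0D+p_0(D-\eta)=(1-p_0)\eta .
\]
Moreover, by \eqref{eq:update} and then \eqref{eq:virtual},
\begin{align*}
\sum_{j<k}p_jx_{t+1}^j&=p_0a_{t+1}+\sum_{j<k}p_{j+1}\hat x_t^j+(1-p_0)v_t\\
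&=\sum_{j<k}p_j\hat x_t^j+d_t=x_{t+1}.
\end{align*}

\textit{Cost}. Convexity gives $L_{q_t}(x_t,u_t)\le\sum_jp_jL_{q_t}(x_t^j,u_t^j)$. Sum over $t$ and group the terms by copy. A copy started at time $i\ge1$ has weight $p_0\beta^j$ after $j$ steps, so it contributes at most $p_0V_i$. The copy of age $j$ at time $0$ has weight $p_j\beta^t$ at time $t$ until it is discarded. Since costs are nonnegative, it contributes at most $p_jV_0$. The total is at most \eqref{eq:cost}.
\end{proof}

\begin{remark}
Taking $\beta=1$ locates the cause of infeasibility. If no feedback can follow a plan at level $\eta-\nu-D/k$, then a single window is already infeasible at level $\eta$. Either the first window fails from $x_0$, or some window fails from every state.
\end{remark}

\subsection{Robustness}
We now compare the architecture with an arbitrary controller that re-plans.

\begin{theorem}[Latency Law]\label{thm:law}
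Suppose that a controller with latency $T\ge2$ stabilizes $\calH$ at level $\eta$.
\begin{enumerate}
\item[(a)] A fixed plan controller stabilizes $\calH$ at level
\[
\eta-\nu-\frac DT .
\]
The modes of any one run of the given controller can serve as the plan.
\item[(b)] Suppose that the given controller has worst case cost less than $J$. For every $\gamma>0$, a fixed plan controller stabilizes $\calH$ at level
\[
\eta-\nu-(1+\gamma)\ln\Big(1+\frac1\gamma\Big)\frac DT
\]
with worst case cost at most $(1+\gamma)J$.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part (a)}. Fix a run of the given controller. Let $\sigma$ be its plan, $a_i$ its state at time $i$, and $h_i=(w_0,\dots,w_{i-1})$ its disturbance history. After $h_i$, the window $\sigma_i^T$ has been announced, and later disturbances cannot change it. Let $\pi_i$ be the inputs that the controller applies during this window after $h_i$, as functions of those later disturbances. Every continuation of $h_i$ at level $\eta$ satisfies the constraints, so $\pi_i$ is feasible from $a_i$. Apply Lemma \ref{lem:avg} with $k=T$ and $\beta=1$, which gives $p_0=1/T$.

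\textit{Part (b)}. Take $k=T$ and choose $\beta\in(0,1)$ with $\beta^T=\gamma/(1+\gamma)$. Since $1-\beta\le\ln(1/\beta)$,
\begin{equation}\label{eq:p0}
p_0=(1+\gamma)(1-\beta)\le\frac{1+\gamma}{T}\ln\Big(1+\frac1\gamma\Big).
\end{equation}
We use a run that is nearly the worst one for the \emph{discounted} cost. For a history $h$, let $\Psi(h)$ be the supremum, over its continuations at level $\eta$, of the controller's remaining cost discounted by $\beta$. This is finite because the stage costs are bounded, and it is zero once $F$ is reached. Before then,
\[
\Psi(h)=\ell(h)+\beta\sup_{\norm{w}\le\eta}\Psi(h,w),
\]
where $\ell(h)$ is the current stage cost. Choose $\xi>0$ such that the worst case cost is at most $J-\xi$. Choose $w_0,w_1,\dots$ in turn so that
\begin{equation}\label{eq:greedy}
\Psi(h_t)\le\ell(h_t)+\beta\Psi(h_{t+1})+2^{-t-1}\xi .
\end{equation}
This run reaches $F$ at some time $N$, because the controller stabilizes. Summing \eqref{eq:greedy} over $t<N$ gives
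\begin{equation}\label{eq:tele}
\Psi(h_0)+(1-\beta)\sum_{i=1}^{N-1}\Psi(h_i)\le\sum_{t<N}\ell(h_t)+\xi\le J .
\end{equation}
Build $\sigma$, $a_i$ and $\pi_i$ from this run as in part (a). Costs are nonnegative, so Lemma \ref{lem:avg} applies with $V_i=\Psi(h_i)$. By \eqref{eq:p0} and \eqref{eq:tele}, the bound \eqref{eq:cost} is at most $(1+\gamma)J$, and the level is at least the one claimed.
\end{proof}

\begin{remark}
For affine modes, the robustness added by the hybrid layer is at most $D$ divided by its latency, however often and however well it re-plans. The geometric weights in part (b) make one run nearly worst for all copies at once, which is why their costs add up correctly. The theorem does not limit instantaneous mode changes, such as the removal of nodes at an early impact in \cite{olkin}, unless they take place within one step of \eqref{eq:sys}.
\end{remark}

For strongly nonlinear modes, $\nu$ may exceed $\eta$. In that case $D$ and $\nu$ can be measured on a tube. Fix a norm on $\bbR^m$, and give $(x,u)$ the larger of the norms of its two parts.

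\begin{corollary}[Tube Version]\label{cor:tube}
Let each $f_q$ have a $\kappa$-Lipschitz derivative on $\calZ_q$. Let a controller with latency $T\ge2$ stabilize $\calH$ at level $\eta$, and let $(\bar x_t,\bar u_t)$ be its undisturbed run, of length $N$. Suppose that for each $t\le N$, every run with $w_i=0$ for all $i<t-T$ satisfies $\norm{x_t-\bar x_t}\le\delta$ and, if $t<N$, $\norm{u_t-\bar u_t}\le\delta$. Then a fixed plan controller stabilizes $\calH$ at level
\[
\eta-\frac{2\delta}{T}-\kappa\delta^2
\]
and keeps $\norm{x_t-\bar x_t}\le\delta$ for all $t\le N$.
\end{corollary}

\begin{proof}
Form a system with one mode for each time $t$ of the undisturbed run. Its sets are $\calX_{q_t}$ and $\calZ_{q_t}$, intersected with the balls of radius $\delta$ about $\bar x_t$ and $(\bar x_t,\bar u_t)$. Its domains have diameter at most $2\delta$. On each constraint set, $f_{q_t}$ is within $\kappa\delta^2/2$ of its linearization, so the nonlinearity is at most $\kappa\delta^2$. By hypothesis, the policies $\pi_i$ built from the undisturbed run in the proof of Theorem \ref{thm:law}(a) are feasible for the new system. Apply Lemma \ref{lem:avg} with $k=T$ and $\beta=1$.
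\end{proof}

\begin{remark}
The hypothesis bounds the tube for only $T$ disturbed steps, so the tube may keep growing afterwards, as in \cite{olkin}. The conclusion bounds it for the whole run. If $\delta=G\eta$, giving up re-planning costs at most the fraction $2G/T+\kappa G^2\eta$ of the disturbance level.
\end{remark}

\subsection{Complexity}
The plan in Theorem \ref{thm:law} was taken from a re-planning controller. For affine systems it can be found without knowing one.

\begin{theorem}[Above the Critical Latency]\label{thm:easy}
If $T\ge\rho$, then $\calP(\rho,T)$ has a polynomial solver, and it is a fixed plan controller.
\end{theorem}

\begin{proof}
Let $k=\lceil\rho\rceil$, so that $2\le k\le T$ and $D/k\le\varepsilon$. Form a graph whose vertices are the walks in $\Gamma$ that have $k$ steps, or have fewer steps and end at $F$. There are at most $|\calJ|^{k+1}$ of them. An edge deletes the first mode of a walk and, unless the walk ends at $F$, appends a mode. Plans correspond to walks in this graph from a vertex beginning in $\calJ_0$ to the vertex $F$, and the vertices visited are the windows of the plan.

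Keep only the vertices that have an affine policy feasible at level $\eta$ from some state. Mark those that begin in $\calJ_0$ and have such a policy from $x_0$. Each test is a linear program. Any run of a certified controller gives a walk from a marked vertex to $F$, because a feasible affine policy for $\sigma_i^T$ restricts to one for $\sigma_i^k$. Breadth first search therefore finds such a walk, with $N\le|\calJ|^{k+1}$. The linear programs supply $a_i$ and $\pi_i$. By Lemma \ref{lem:avg} with $\beta=1$ and $\nu=0$, the resulting controller stabilizes at level $\eta-D/k\ge\eta-\varepsilon$.

Since $k$ is fixed, the search takes polynomial time. Each step of \eqref{eq:input}--\eqref{eq:update} applies rational affine maps of polynomial size to stored quantities and the new measurement. A common denominator thus gains polynomially many bits per step, and the constraints bound all magnitudes. As $N$ is polynomial, so is the time of every step.
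\end{proof}

\section{Examples and Lower Bounds}
Two examples show that Theorem \ref{thm:law}(a) and Theorem \ref{thm:easy} are sharp to leading order. Both use the maximum norm, zero costs, an integer $K\ge2$, and $R:=K^2$.

\textbf{A planar system.} In this example the first disturbance forces one of two coordinates to become large, and the last mode decision must select a coordinate that is small. Fix $T\ge2$ and $\mu\in[0,1]$. For $v\in[0,R]$ let
\[
g(v):=\min\{2v,\;v+\mu,\;R\}.
\]
The state is $(x^1,x^2)$, starting at $0$, and the input is $(u^1,u^2)\in[0,R]^2$. There are two plans, $0,1,\dots,T,A_i,F$ for $i\in\{1,2\}$. All domains are $[-K,R+K]^2$, except that $A_i$ also requires $x^i\le K$ and that $\calE=[-K,K]^2$. The dynamics are $f=0$ in modes $0,A_1,A_2$, and $f=(g(u^1),g(u^2))$ in modes $1,\dots,T$. The remaining constraints are
\begin{align*}
&u^1\ge Kx^1,\quad u^2\ge-Kx^1&&\text{in mode }1,\\
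&u^1\ge x^1-K,\quad u^2\ge x^2-K&&\text{in modes }2,\dots,T.
\end{align*}
Here $D=K^2+2K$. Also $\nu\le\mu$, because $0\le g(v)-v\le\mu$.

\begin{proposition}[Sharpness]\label{prop:sharp}
Suppose that $(1-\mu)T\le K^2-K-1$. A latency $T$ controller stabilizes this system at level $K$, and no fixed plan controller stabilizes it at level $K-1$. Consequently, the loss $\nu+D/T$ in Theorem \ref{thm:law}(a) cannot be replaced by $\alpha_1\nu+\alpha_2D/T$ for constants $\alpha_1,\alpha_2\ge0$ with $\alpha_1<1$ or $\alpha_2<1$.
\end{proposition}

\begin{proof}
At time $1$, both lower bounds on the input are at most $R$, and for some $i$ the bound on $u^i$ is at most $0$. Announce $q_{T+1}=A_i$. At times $1,\dots,T$, set $u^i=0$ and set the other input to $R$. Since $g(0)=0$ and $g(R)=R$, all constraints hold at level $K$, including $x^i_{T+1}\le K$.

Now fix the plan through $A_i$. Choose $w_0^1=\pm(K-1)$ so that $u_1^i\ge R-K$ is forced, and take $w_t^i=K-1$ for $t\ge1$. Put
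\[
e_t:=R-K-(t-1)(1-\mu).
\]
For $1\le t\le T+1$ we have $1\le e_t\le R-K$, so $g(e_t)=e_t+\mu$. The function $g$ is non-decreasing. Thus $u_t^i\ge e_t$ implies $x_{t+1}^i-K\ge e_{t+1}$, and for $t<T$ this forces $u_{t+1}^i\ge e_{t+1}$. By induction $x_{T+1}^i\ge K+1$, which violates the domain of $A_i$.

If $\alpha_2<1$, take $\mu=0$, $T=K^2-K-1$ and $K\to\infty$, so that $\nu=0$ and $D/T\to1$. If $\alpha_1<1$, take $\mu=1$, $K=2$ and $T\to\infty$. In both cases $\alpha_1\nu+\alpha_2D/T$ is eventually less than $1$.
\end{proof}

\textbf{A system that referees a game.} In the second example the disturbance writes a new position of a game at every step. The controller can finish only by naming a rule that was broken $T$ steps earlier. A shift register carries the evidence for each rule. As in the planar system, the controller can erode this evidence, but too slowly to make a false claim.

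Let $T\ge1$. Let $\Phi(c,b,c')$ be a CNF formula with nonempty clauses, in variables $c,c'\in\{\pm1\}^s$ and $b\in\{\pm1\}$. A literal is a variable or its negative, and it is true when it equals $+1$. Fix $c_0\in\{\pm1\}^s$. The state is $x=(z,y,r)$, in the box $\calX$ given by
\begin{gather*}
z\in[-K,K]^s,\qquad y\in[-\tfrac R2-K,\tfrac R2+K]^{s+1},\\
r_C^j\in[-K,R+K]\quad(C\in\Phi,\ 1\le j\le T).
\end{gather*}
Initially $z=(K-1)c_0$, $y=0$ and $r_C^j=R$. There is one input $u_C^j\in[0,R]$ for each $r_C^j$. To each literal $\lambda$ we attach an affine function of the state:
\[
\lambda(x):=\begin{cases}
\pm Kz_i&\text{if }\lambda=\pm c_i',\\
\pm2y_i-2K&\text{if }\lambda=\pm c_i,\\
\pm2y_{s+1}-2K&\text{if }\lambda=\pm b.
\end{cases}
\]

There are three \emph{playing} modes $I$, $+1$ and $-1$, whose bits $b$ are $+1$, $+1$ and $-1$. Each has domain $\calX$ and dynamics
\[
f(x,u)=\big(0,\ (\tfrac K2z,\tfrac R2b),\ u\big).
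\]
The only initial mode is $I$, and it requires all inputs to equal $R$. The modes $\pm1$ require, for every clause $C$,
\begin{equation}\label{eq:reg}
u_C^1\ge\lambda(x)\ \ (\lambda\in C),\qquad u_C^{j+1}\ge r_C^j-K\ \ (j<T).
\end{equation}
For each clause there is also a mode $A_C$, with domain $\{x\in\calX: r_C^T\le K\}$ and $f=0$. A playing mode may be followed by $+1$, $-1$ or any $A_C$. Each $A_C$ is followed by $F$, and $\calE=[-K,K]^n$.

This system is affine, with $D=K^2+2K$. At level $K$ its state stays in $\calX$. On $\calX$ all lower bounds in \eqref{eq:reg} are at most $R$, so any input may always be set to $R$. Write $b_t$ for the bit of $q_t$, and $c_t$ for the vector of signs of $z_t$, with $\operatorname{sign}0=+1$. A clause is \emph{broken at time} $t\ge1$ if it is false on $(c_{t-1},b_{t-1},c_t)$.

\begin{lemma}[Referee]\label{lem:ref}
Let $T<K^2-3K$.
\begin{enumerate}
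\item[(i)] At level $K$, suppose that $C$ is broken at time $t$ and that all modes before time $t+T$ are playing modes. Set $u_C^{j+1}=0$ at time $t+j$, for $0\le j<T$, and set all other inputs to $R$. These inputs are admissible for every disturbance, and $x_{t+T}$ lies in the domain of $A_C$.
\item[(ii)] Suppose that each $w_t$ equals $(K-1)c_{t+1}$ on $z$, zero on $y$, and $K-1$ on every coordinate of $r$. As long as no clause has been broken, no admissible inputs bring the state into the domain of any $A_C$.
\end{enumerate}
\end{lemma}

\begin{proof}
\textit{Part (i)}. Every $\lambda\in C$ is false, and we check that $\lambda(x_t)\le0$. If $\lambda=\pm c_i'$, then $\pm z_{t,i}\le0$. If $\lambda=\pm c_i$, then $\pm z_{t-1,i}\le0$, so $\pm y_{t,i}\le K$. If $\lambda=\pm b$, then $\pm y_{t,s+1}\le K-R/2$. Hence $u_C^1=0$ is admissible at time $t$. Whenever $u_C^j=0$, the next state has $r_C^j\le K$. For $j<T$ this makes $u_C^{j+1}=0$ admissible, and for $j=T$ it is the condition of $A_C$.

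\textit{Part (ii)}. At each time $t\ge1$, every clause contains a true literal. In the three cases above its value $\lambda(x_t)$ is $R-K$, $R-3K$ and $R-2K$. Thus $u_C^1\ge R-3K$, and this also holds in mode $I$. We claim that $r_C^j\ge R-2K-j$ at all times. This is true initially. After a step, $r_C^1\ge(R-3K)+(K-1)$, and by \eqref{eq:reg} the new $r_C^{j+1}$ is at least the old $r_C^j$ minus $1$. The claim follows by induction, and so $r_C^T\ge R-2K-T>K$.
\end{proof}

\begin{theorem}[Below the Critical Latency]\label{thm:hard}
Let $1\le T\le\rho-7\sqrt\rho$. Every language in \textup{EXPTIME} can be decided by running any solver of $\calP(\rho,T)$ for $T+1$ steps on an instance built in polynomial time. In particular, $\calP(\rho,T)$ has no polynomial solver.
\end{theorem}

\begin{proof}
Take $K=\lfloor\sqrt{\rho+1}\rfloor-1$, $\eta=K$ and $\varepsilon=1$. Then $K^2+2K\le\rho$. Since $\sqrt\rho>7$ and $K>\sqrt\rho-2$,
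\[
K^2-3K>(\sqrt\rho-2)(\sqrt\rho-5)>T ,
\]
so Lemma \ref{lem:ref} applies.

\textit{The game}. Let $\Lambda$ be a language in EXPTIME and let $\omega$ be a word. Both $\Lambda$ and its complement are accepted by alternating machines in polynomial space. We may assume that all computation paths halt, by adding a step counter, and that each non-halting configuration has two successors, labeled $\pm1$. Add an existential root whose successors $+1$ and $-1$ are the initial configurations on $\omega$ of the machines for $\Lambda$ and its complement. Call a configuration \emph{winning} if it is accepted in the alternating sense, and \emph{losing} otherwise. Exactly one successor of the root is winning, and it is $+1$ if and only if $\omega\in\Lambda$.

A position $c$ encodes a configuration, a counter in $\{0,\dots,T\}$, and some scratch bits. The position $c_0$ holds the root and counter $0$. If the counter is less than $T$, a legal move increments it and keeps the configuration. If it equals $T$, a legal move under the bit $b$ resets it to $0$ and treats the configuration as follows.
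\begin{itemize}
\item An existential configuration is replaced by its successor $b$.
\item A universal one is replaced by either successor.
\item A rejecting halting one is kept.
\item An accepting halting one has no legal move.
\end{itemize}
A circuit of polynomial size checks legality without reading the scratch bits. Use the scratch bits of $c'$ as its gate variables. This gives a CNF formula $\Phi(c,b,c')$ that holds only for legal moves, and every legal move satisfies it for some choice of these bits. Let $\calH$ be the system above for $\Phi$ and $c_0$. It is built in polynomial time.

\textit{The instance lies in $\calP(\rho,T)$}. Consider the following latency $T$ controller, which starts in mode $I$. Until a clause is broken, it sets all inputs to $R$. During this phase, if $c_t$ has counter $0$ and an existential configuration, it announces the label of a winning successor as $q_{t+T}$. Its other playing modes are $+1$. At the first time $t$ at which some clause $C$ is broken, it announces $q_{t+T}=A_C$, announces $F$ next, and applies the inputs of Lemma \ref{lem:ref}(i).

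While no clause is broken, all moves are legal. A bit announced when the counter is $0$ takes effect when the counter is $T$, so the configuration stays winning. All computation paths halt, so the play cannot stay legal forever: it would arrive at an accepting halting configuration and run out of moves. Hence a clause is broken on every run, and by Lemma \ref{lem:ref}(i) the controller stabilizes at level $K$. Each announced window is feasible with open loop inputs. These are all equal to $R$ before the first broken clause, and are the remaining inputs of Lemma \ref{lem:ref}(i) afterwards. The controller is therefore certified.

\textit{A solver decides $\Lambda$}. Run a solver on $(\calH,K,1)$. Apply the disturbance of Lemma \ref{lem:ref}(ii), which is at level $K-1$, and let it write positions $c_1,\dots,c_T$ that increment the counter and satisfy $\Phi$. No mode $A_C$ is admissible, so $q_T\in\{\pm1\}$.

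Suppose that $q_T$ is the label of the losing successor of the root. Let the disturbance write that successor. From a position with a losing configuration, for either bit, there is a legal move to another such position. The disturbance can therefore continue forever without breaking a clause. Since the solver is deterministic, these choices define a fixed disturbance sequence. By Lemma \ref{lem:ref}(ii) the solver then never reaches $F$, which contradicts Definition \ref{def:solver}. Hence $q_T=+1$ if and only if $\omega\in\Lambda$.

The number $T$ is fixed, so for a polynomial solver this simulation takes polynomial time. That would give $\mathrm{P}=\mathrm{EXPTIME}$, which is false.
\end{proof}

\begin{remark}
This is a worst case statement about systems of growing dimension, and their runs may be exponentially long. The ratio $D/\varepsilon$ is constant, so the hardness does not come from high precision. Together with Theorem \ref{thm:easy}, it places the transition at $T=(1-O(\rho^{-1/2}))\rho$.
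\end{remark}

\section{Conclusion}
For discrete time hybrid systems with convex domains and disturbances in a norm ball, re-planning the modes with latency $T$ adds at most $\nu+D/T$ to the tolerable disturbance, and both terms are sharp. For affine systems and certified controllers, the latency $D/\varepsilon$ separates two regimes. A slower hybrid layer can be replaced, up to $\varepsilon$, by one polynomial time search. A slightly faster one can provide robustness that no polynomial time algorithm recovers in general. We have not determined whether the cost factor in Theorem \ref{thm:law}(b) is necessary, or what happens for $\rho-7\sqrt\rho<T<\rho$. Continuous time models and disturbances confined to a subspace also remain open.

\end{document}
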